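\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\m{\mathcal}
\def\mb{\mathbb}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\dd{\,{\rm d}}
\def\tO{\wt{\m O}}
\def\bs{\bar\sigma}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Thresholded Score Matching Makes Conditional Diffusion Models Nearly Minimax-Optimal on Manifolds in $W_p$ for Every Finite $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study conditional diffusion models as estimators in \emph{distribution regression}. The covariate ranges over a set of low dimension. Given the covariate, the response has a smooth density, bounded away from zero, on an unknown closed manifold that is sufficiently smooth and may move with the covariate. Tang, Lin and Yang bounded the $W_1$ error in this setting, using networks tuned to the smoothness and the intrinsic dimensions. We determine, up to logarithmic factors, the minimax rate of the integrated $W_p$ risk for every $1\le p<\infty$, both with and without the requirement that the manifolds be connected. A single conditional diffusion model attains all these rates without knowing $p$, the smoothness or the intrinsic dimensions. Its ReLU networks are trained by a thresholded form of denoising score matching. For $p\le2$, ordinary score matching with a size penalty suffices. The upper bounds assume exact optimization and a continuous-time sampler.
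\end{abstract}

\section{Introduction}

Distribution regression asks for the whole conditional law $\mu^*_{Y|x}$ of a response $Y\in\mb R^{D_Y}$ given a covariate value $x\in\mb R^{D_X}$. When the response is an image or another structured object, this law may be carried by a manifold that changes with $x$. Estimators built on ambient densities are then unsuitable, and transport distances are the natural losses. Conditional diffusion models are widely used for such data.

Tang, Lin and Yang~\cite{TLY} gave a statistical guarantee for these models. Let $d_X,d_Y$ be the intrinsic dimensions, let $\alpha_X,\alpha_Y$ be the smoothness levels of the conditional density in the covariate and the response, and put
\begin{equation}\label{eq:kappa}
\kappa_X=2+\frac{d_X}{\alpha_X},\qquad \kappa_Y=\frac{\alpha_Y\kappa_X+d_Y}{\alpha_Y+1},\qquad \kappa=\max\{\kappa_X,\kappa_Y\}.
\end{equation}
For densities bounded below on sufficiently smooth manifolds, their Theorem~2 bounds the average $W_1$ error by $n^{-1/\kappa}$ up to logarithms. The network sizes in that theorem depend on all four parameters.

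The $W_1$ distance is lenient towards a generator that occasionally produces a very poor sample. Distances of higher order are not, and they lead to the risk
\[
\m R_p(\mu)=\Big(\mb E_{x\sim\mu_X^*}\big[W_p^p(\mu_{Y|x},\mu^*_{Y|x})\big]\Big)^{1/p}.
\]
For this risk the $W_1$ bound yields only $n^{-1/(p\kappa)}$. Two obstacles stand in the way of a better rate. First, the usual analysis turns the score error at each noise level into a total variation bound and then moves the mismatched mass, which loses a $p$-th root. Second, score matching controls a mean squared error, and for $p>2$ this says too little about rare large errors. We remove both obstacles. Under Assumptions A and B below, which describe the model of~\cite{TLY} for closed manifolds, we prove the following, with all rates up to logarithmic factors.

\begin{itemize}[itemsep=1pt,topsep=2pt]
\item One conditional diffusion model, trained by \emph{thresholded score matching}, satisfies for all $1\le p<\infty$
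\[
\m R_p\lesssim n^{-1/\max\{p\kappa_X,\,\kappa_Y\}},\qquad\text{and}\qquad \m R_p\lesssim n^{-1/\max\{p,\,\kappa_X,\,\kappa_Y\}}\ \text{ for connected manifolds}.
\]
It uses none of $p,\alpha_X,\alpha_Y,d_X,d_Y$. The case $p=1$ is the rate of~\cite{TLY}.
\item Both rates are minimax-optimal for every $p$, when $d_X$ is a positive integer.
\item For $p\le2$ the same rates are attained by ordinary score matching with a size penalty. On connected manifolds, $W_2$ therefore costs no more than $W_1$.
\end{itemize}

\noindent{\bf Other related works.}
Tang and Yang~\cite{TY25} found minimax rates for distribution regression on manifolds under H\"older integral probability metrics, using an estimator that is not a diffusion model. These metrics include $W_1$ but no $W_p$ with $p>1$. The closest conditional result for $p>1$ is due to Park, Moon and Kim~\cite{PMK}. They treat densities bounded above and below on a known cube, with $x\mapsto\mu^*_{Y|x}$ H\"older of order at most one in $W_p$, and use partition estimators with known smoothness. They show that a rare covariate value forces a term $n^{-1/p}$, and we borrow that argument. Without covariates, minimax $W_p$ rates for smooth densities were obtained by Niles-Weed and Berthet~\cite{NWB} and, on manifolds, by Divol~\cite{Divol}.

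For diffusion models, the smoothness-dependent rates on low-dimensional supports in \cite{Oko,TY24,ADR,Zhang,FSLN} concern $W_1$, and the conditional rates in~\cite{Fu} concern total variation. Chakraborty, Berthet and Bartlett~\cite{CBB} prove unconditional $W_p$ bounds in terms of a Wasserstein dimension; their assumptions are weak, but their rates do not improve with smoothness. Sampling bounds in $W_2$ are known under log-concavity and its relaxations~\cite{GNZ,GSO}, and a conditioned Poincar\'e inequality is used in~\cite{GMRR} to study the accumulation of score errors. We credit the sources of individual techniques where we use them.

\section{Conditional Diffusion Model and its Thresholded Variant}

In this section we recall the conditional diffusion model, fix a network class, and define the training rule. The data $\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d.\ from $\mu^*=\mu^*_X\mu^*_{Y|X}$, scaled so that $\|Y\|\le1$. We write $\clip_a$ for the projection onto the closed Euclidean ball of radius $a$ about the origin.

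\subsection{Conditional diffusion model with score matching}

The forward process is $Y_t=Y+B_t$, where $B$ is an independent Brownian motion. It differs from the Ornstein--Uhlenbeck process of~\cite{TLY} by a deterministic change of time and scale. Let $p_t(\cdot\,|\,x)$ be the density of $Y_t$ given $X=x$. Put $K=\lceil2\log_2n\rceil$ and
\[
t_k=2^k,\quad \tau=t_{-K},\quad T=t_K,\quad I_k=[t_k,t_{k+1}),\quad \sigma_k=\sqrt{t_k},\quad \bs_k=\min\{\sigma_k,1\}.
\]
The index $k$ of an interval always runs from $-K$ to $K-1$. Given a score model $S(w,x,t)$, the backward process~\cite{Song} is driven by a Brownian motion $B'$ and solves
\begin{equation}\label{eq:back}
Y^\dagger_t=Y^\dagger_T+\int_t^TS(Y^\dagger_u,x,u)\dd u+B'_{T-t},\qquad Y^\dagger_T\sim\m N(0,TI_{D_Y}).
\end{equation}
The resulting estimator $\mu^S_{Y|x}$ is the law of $\clip_1(Y^\dagger_\tau)$.

On each interval $I_k$, score estimation is a regression problem~\cite{Vincent}. Let $\mb E_k$ denote expectation over independent $(X,Y)\sim\mu^*$, $t$ uniform on $I_k$, and $\xi\sim\m N(0,I_{D_Y})$. Under $\mb E_k$, functions of $(w,x,t)$ are evaluated at $(Y+\sqrt t\,\xi,X,t)$. With $\zeta=-\sigma_k\xi/\sqrt t$, the normalized score is
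\begin{equation}\label{eq:reg}
f_k^*(w,x,t):=\sigma_k\nabla\log p_t(w\,|\,x)=\mb E_k\big[\zeta\,\big|\,Y+\sqrt t\,\xi=w,\ X=x,\ t\big].
\end{equation}
Note that $\|\zeta\|\le\|\xi\|$. We write $\wh{\mb E}_k[\,\cdot\,]=n^{-1}\sum_i\mb E_k[\,\cdot\,|\,X=X_i,Y=Y_i]$, so that $\wh{\mb E}_k\|f-\zeta\|^2$ is the usual empirical score matching risk on $I_k$.

\subsection{Neural network class}

\noindent\textbf{Definition} (neural network class): $\m F$ consists of the ReLU networks from $\mb R^{D_Y+D_X+1}$ to $\mb R^{D_Y}$ with depth at most $\log^3n$, hidden layers of width $n$, and at most $n$ nonzero parameters. Each parameter is a multiple of $e^{-\log^4n}$ of absolute value at most $n^{\log n}$. Each output coordinate is truncated to $[-\log n,\log n]$. For $f\in\m F$, let $R(f)$ be one plus the number of nonzero parameters, and set
\[
\pen(f)=R(f)\,\frac{\log^7n}{n}.
\]

The class is finite, and its members are bounded in norm by $V=\sqrt{D_Y}\log n$. As in~\cite{Oko,TY24,TLY}, separate networks are fitted on each $I_k$.

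\subsection{Thresholded score matching}

The score matching risks of two networks differ by $\wh{\mb E}_k\langle f+g-2\zeta,f-g\rangle$. We alter this comparison so that it ignores small disagreements. For $\delta\ge0$ let $\psi_\delta(v)=v-\clip_{2\delta}(v)$, and define
\begin{equation}\label{eq:train}
\begin{aligned}
\m T_{k,\delta}(f,g)&=\wh{\mb E}_k\big\langle f+g-2\zeta,\ \psi_\delta(f-g)\big\rangle,\\
\wh f_{k,\delta}&\in\argmin_{f\in\m F}\Big\{\pen(f)+\max_{g\in\m F}\big[\m T_{k,\delta}(f,g)-\pen(g)\big]\Big\}.
\end{aligned}
\end{equation}
Ties are broken by a fixed ordering. For $\delta=0$, the rule minimizes $\wh{\mb E}_k\|f-\zeta\|^2+\pen(f)$. We write $\wh\mu$ for the estimator $\mu^S$ with $S=\wh f_{k,0}/\sigma_k$ on $I_k$, and call it the \emph{ordinary} estimator.

Now let $\delta_j=2^{-j}V$, and let $J$ be the last index with $\delta_J\ge1/n$. With the convention that $\wh f_{k,\delta_0}$ is replaced by $0$, put
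\begin{equation}\label{eq:combine}
\wt f_k=\sum_{j=1}^J\clip_{9\delta_j}\big(\wh f_{k,\delta_j}-\wh f_{k,\delta_{j-1}}\big).
\end{equation}
The \emph{thresholded} estimator $\wt\mu$ is $\mu^S$ with $S=\wt f_k/\sigma_k$ on $I_k$. Small thresholds call for large networks, which can be badly wrong on larger sets. The clipping limits the harm that each of them can do.

Estimation by pairwise comparisons is a classical idea; see Birg\'e~\cite{Birge}, and Lecu\'e and Lerasle~\cite{LL} for a min--max form. Related devices for obtaining $L^p$ bounds in regression are Nemirovski's multiscale tests of residuals~\cite{Nem} and Schmidt-Hieber's truncation of wavelet coefficients~\cite{SH}.

\section{Main Theoretical Results}

We first state the upper bounds, then the matching lower bounds, and finally the three lemmas behind the upper bounds.

Fix $\alpha_X,\alpha_Y>0$, $d_X\ge0$, an integer $1\le d_Y<D_Y$, $L\ge1$ and $r_0\in(0,1]$. Constants $c,C$ may depend on these, on $D_X,D_Y$ and on $p$. The notation $\tO(a)$ means at most $Ca\log^Cn$ in norm. We assume that $n$ exceeds a constant that does not depend on $p$. The open ball is $\mb B(y,s)$, and $a\vee b$, $a\wedge b$ are the maximum and minimum. A function has $C^\gamma$ norm at most $L$ if its derivatives of order less than $\gamma$ are bounded by $L$, and those of order $\lceil\gamma\rceil-1$ are H\"older with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $L$.

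\subsection{Distribution regression on manifolds under $W_p$}

\noindent\textbf{Assumption A} (dimension of the covariate space): $\mu^*_X$ is carried by a closed set $\m M_X\subset[-1,1]^{D_X}$ that can be covered by at most $Lh^{-d_X}$ balls of radius $h$, for every $h\in(0,1]$.

\vspace{0.4em}
\noindent\textbf{Assumption B} (smoothness of the conditional law): For $x\in\m M_X$, the support $\m M_{Y|x}$ of $\mu^*_{Y|x}$ lies in the closed unit ball. Let $U$ be the open unit ball of $\mb R^{d_Y}$. For each $x_0\in\m M_X$ and $y_0\in\m M_{Y|x_0}$ there are a decoder $G(z,x)\in\mb R^{D_Y}$ and a latent density $v(z,x)$, defined on $U\times\mb B(x_0,r_0)$, such that $G(0,x_0)=y_0$ and the following hold.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item For $x\in\m M_X\cap\mb B(x_0,r_0)$, we have $\|G(z,x)-G(z',x)\|\ge\|z-z'\|/L$, $v(z,x)\ge1/L$, and
\[
\m M_{Y|x}\cap\mb B(y_0,r_0)\subset G(U,x)\subset\m M_{Y|x}.
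\]
The restriction of $\mu^*_{Y|x}$ to $G(U,x)$ is the image of $v(z,x)\dd z$ under $G(\cdot,x)$.
\item For each $x$, the $C^{\alpha_Y+1}$ norm of $G(\cdot,x)$ and the $C^{\alpha_Y}$ norm of $v(\cdot,x)$ are at most $L$.
\item For each $z$, the $C^{\alpha_X+\alpha_X/\alpha_Y}$ norm of $G(z,\cdot)$ and the $C^{\alpha_X}$ norm of $v(z,\cdot)$ are at most $L$.
\end{enumerate}

These are quantitative forms of Assumptions C and D of~\cite{TLY}, where the decoder has smoothness at least $(\alpha_Y\vee1)+1$ in $z$ and $\alpha_X+\alpha_X/\alpha_Y$ in $x$. Each $\m M_{Y|x}$ is a compact manifold without boundary, possibly with several components. Let $\m P$ be the class of laws satisfying both assumptions. Let $\m P_{\rm con}$ be the subclass in which every $\m M_{Y|x}$ is connected.

\begin{theorem}[Thresholded score matching]\label{th:main}
Let $\mu^*\in\m P$. With probability at least $1-n^{-1}$, simultaneously for all $p\in[1,\infty)$,
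\begin{equation}\label{eq:gen}
\m R_p(\wt\mu)=\tO\bigg(n^{-\frac{1}{p\left(2+\frac{d_X}{\alpha_X}\right)}}\vee n^{-\frac{1+\frac1{\alpha_Y}}{2+\frac{d_X}{\alpha_X}+\frac{d_Y}{\alpha_Y}}}\bigg)=\tO\big(n^{-1/\max\{p\kappa_X,\kappa_Y\}}\big).
\end{equation}
If $\mu^*\in\m P_{\rm con}$, then on the same event
\begin{equation}\label{eq:con}
\m R_p(\wt\mu)=\tO\big(n^{-1/\max\{p,\kappa_X,\kappa_Y\}}\big).
\end{equation}
\end{theorem}

\begin{theorem}[Ordinary score matching]\label{th:ord}
For $p\in[1,2]$, Theorem~\ref{th:main} also holds with $\wh\mu$ in place of $\wt\mu$.
\end{theorem}

Since $\m R_p\le2$ always, the same bounds hold for $(\mb E\,\m R_p^p)^{1/p}$, where the expectation is over the sample.

\begin{remark}
At $p=1$ we recover the rate of \cite[Theorem~2]{TLY}, now adaptively. For every $p>1$, bound~\eqref{eq:con} is polynomially smaller than the bound $n^{-1/(p\kappa)}$ implied by that theorem. The same is true of~\eqref{eq:gen} when $\kappa_Y>\kappa_X$. For example, if $\alpha_X=\alpha_Y=d_X=1$ and $d_Y=21$, then $\kappa_X=3$ and $\kappa_Y=12$. The $W_4$ rate improves from $n^{-1/48}$ to $n^{-1/12}$. On connected manifolds the rate $n^{-1/12}$ persists up to $p=12$.
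\end{remark}

\begin{remark}\label{rk:TLY}
The argument for Theorem~\ref{th:ord} also applies to the unmodified estimator of~\cite{TLY}. Suppose that the hypotheses of their Theorem~2 and our Assumption B hold, and that their time horizon is a large enough multiple of $\log n$. Then their estimator satisfies~\eqref{eq:gen} for $p\le2$, and also~\eqref{eq:con} for $p\le 2$ if the manifolds are connected. See Appendix~\ref{app:upper}.
\end{remark}

\begin{remark}
Mean squared score bounds cannot by themselves give~\eqref{eq:con} for $p>2$. Suppose $\kappa_X\ge\kappa_Y$, $X$ is uniform on a cube of dimension $d_X\ge1$, and $Y$ is uniform on a centered sphere of radius $1/4$. Replace the fitted score by $0$ on a set of covariates of probability $n^{-2/\kappa_X}$. This adds only $\m O(n^{-2/\kappa_X})$ to each normalized mean squared error, so the score bounds used for Theorem~\ref{th:ord} remain true. On that set, however, the output has norm one with probability tending to one. Hence $\m R_p\ge cn^{-2/(p\kappa_X)}$, which is polynomially larger than~\eqref{eq:con} for every $p>2$.
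\end{remark}

\subsection{Minimax lower bounds}

\begin{theorem}[Optimality]\label{th:lower}
Let $d_X\in\{1,\dots,D_X\}$, let $L$ be large enough and $r_0$ small enough. For every $p\in[1,\infty)$,
\begin{align*}
\inf_{\mu}\sup_{\mu^*\in\m P}\big(\mb E\,\m R_p^p(\mu)\big)^{1/p}&\ge c\,n^{-1/\max\{p\kappa_X,\kappa_Y\}},\\
\inf_{\mu}\sup_{\mu^*\in\m P_{\rm con}}\big(\mb E\,\m R_p^p(\mu)\big)^{1/p}&\ge c\,n^{-1/\max\{p,\kappa_X,\kappa_Y\}},
\end{align*}
where the infima run over all estimators of the conditional law.
\end{theorem}

\begin{remark}
Each exponent has its own source. The fine structure of the density gives $\kappa_Y$. Regression of coarse features on $x$ gives $\kappa_X$. If there are several components, their weights are known only to accuracy $n^{-1/\kappa_X}$, and the misplaced mass must cross a gap; this gives $p\kappa_X$. The exponent $p$ comes from a covariate value that may be absent from the sample, as in~\cite{PMK}. This last bound is a worst case over $\mu^*_X$ and need not be sharp for a fixed design.
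\end{remark}

\subsection{Proof highlights}

The proof has the three stages used in~\cite{Oko,TLY}: approximation, generalization, and passage from scores to distributions. Each stage needs a stronger conclusion here. Complete proofs are in the appendices.

The first lemma approximates the score at \emph{every} accuracy $\delta$, uniformly outside an event of negligible probability. For $\delta\in(0,1]$, define
\begin{equation}\label{eq:N}
N_k(\delta)=\lambda^{-d_Y}\Big(\frac{\lambda}{\bs_k\delta}\Big)^{d_X/\alpha_X},\qquad\text{where }\ \lambda=\bs_k\vee(\bs_k\delta)^{1/(\alpha_Y+1)}.
\end{equation}

\begin{lemma}[Score approximation at every accuracy]\label{le:approx}
Let $\mu^*\in\m P$. For every $k$ and $\delta\in[1/n,1]$ there is $g\in\m F$ with
\[
\mb E_k\big(\|g-f_k^*\|-\delta\big)_+^2+\pen(g)=\tO\big(N_k(\delta)/n\big).
\]
\end{lemma}

The construction does not approximate projections onto the moving manifold. At small noise we extrapolate the score from a fixed number of larger noise levels.

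The second lemma explains the threshold. An approximation error below $\delta$ costs nothing on its right-hand side. The usual oracle inequality, which is the case $\delta=0$, would charge $\delta^2$ for it.

\begin{lemma}[Generalization error above a threshold]\label{le:oracle}
With probability at least $1-n^{-1}$, for all $k$ and all $\delta\in\{0,\delta_1,\dots,\delta_J\}$,
\[
\mb E_k\big(\|\wh f_{k,\delta}-f_k^*\|-3\delta\big)_+^2\le34\min_{g\in\m F}\Big\{\mb E_k\big(\|g-f_k^*\|-\delta\big)_+^2+\pen(g)\Big\}.
\]
\end{lemma}

Together the two lemmas show that, for $\delta=\delta_j\le1$, the error of $\wh f_{k,\delta}$ exceeds $4\delta$ with probability $\tO(N_k(\delta)/(n\delta^2))$. The sum~\eqref{eq:combine} combines these tail bounds into bounds on all moments.

The third lemma converts moments of the score error into $W_p$. For $r\ge2$, let
\[
\epsilon_{k,r}(x)=\big(\mb E_k\big[\|\sigma_kS-f_k^*\|^r\,\big|\,X=x\big]\big)^{1/r}.
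\]

\begin{lemma}[From score error to $W_p$]\label{le:stab}
Suppose Assumption B holds. Let $S$ be Borel, Lipschitz in $w$ uniformly in $t$, and bounded by $\Lambda/\sqrt t$, where $\Lambda\ge1$. For $x\in\m M_X$ and $p\in[1,\infty)$,
\[
W_p(\mu^S_{Y|x},\mu^*_{Y|x})\le C\bigg[\Lambda\sum_k\bs_k\,\epsilon_{k,p\vee2}(x)+\sqrt\tau+T^{-\frac1{2p}}+\Big(\sum_ke^{-c/t_k}\epsilon_{k,2}(x)\Big)^{1/p}\bigg].
\]
The last term can be omitted if $\m M_{Y|x}$ is connected. The constants do not depend on the Lipschitz constant of $S$.
\end{lemma}

The first sum is linear in the score errors, so no $p$-th root is lost. To prove the lemma, we follow the learned score until the Girsanov likelihood ratio reaches $1/2$ or $3/2$, and the true score afterwards. The resulting law lies on the true manifold. A Poincar\'e inequality for the posterior bounds its error in a negative Sobolev norm. Such norms control Wasserstein distances, as in Peyre~\cite{Peyre} and in~\cite{NWB,Divol}. The paths that switch are rare, and have little distance left to travel if they switch late.

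\section{Conclusion}

For smooth densities bounded below on closed, covariate-dependent manifolds, one conditional diffusion model is minimax-optimal up to logarithms in every Wasserstein distance of finite order. It adapts to the smoothness and to both intrinsic dimensions. Connectedness has no effect on the $W_1$ rate, but it can change the exponent once $p>1$.

The results are statistical. We assume that~\eqref{eq:train} is solved exactly and that~\eqref{eq:back} is run in continuous time. As in~\cite{TLY}, constants and logarithmic factors depend on the ambient dimensions. We have not determined whether the ordinary estimator itself is optimal for $p>2$.

\appendix

\section{Notation and Basic Geometry}

In the appendices we write $D=D_Y$, $d=d_Y$, $\alpha=\alpha_Y$, $\mu_x=\mu^*_{Y|x}$ and $M_x=\m M_{Y|x}$. We drop $x$ when it is fixed. The \emph{chart at} $y_0\in M_x$ is the pair $G(\cdot,x),v(\cdot,x)$ that Assumption B provides at $(x,y_0)$.

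Charts are bi-Lipschitz and $v\ge1/L$, so
\begin{equation}\label{eq:mass}
\mu_x(\mb B(y,s))\ge cs^d\qquad(y\in M_x,\ 0<s\le1).
\end{equation}
The set $G(U)$ is connected and contains $M_x\cap\mb B(y_0,r_0)$. Hence distinct components of $M_x$ are at distance at least $r_0$, and there are $\m O(1)$ of them.

\section{Proof of Lemma~\ref{le:approx}}

Call $(w,x,t)$ \emph{admissible} if $x\in\m M_X$, $t\in[\tau,T]$ and $\dist(w,M_x)\le4\sqrt{t\log n}$. Put
\[
E(y)=e^{-\|y-w\|^2/(2t)},\qquad \m K(y)=\Big(1,\frac{y-w}{\sqrt t}\Big)E(y),\qquad \m D=\int E\dd\mu_x,
\]
and
\[
b_t(w,x)=t\nabla\log p_t(w\,|\,x)=\m D^{-1}\int(y-w)E(y)\dd\mu_x(y).
\]
At admissible points, \eqref{eq:mass} with $s=\sqrt t\wedge1$ gives $\m D\ge n^{-C}$. For each fixed $A$ there is $C_A$ such that $\|\m K(y)\|\le n^{-A}$ whenever $\|y-w\|\ge C_A\sqrt{t\log n}$. We call errors of order $n^{-A}$, with $A$ as large as we wish, \emph{negligible}. They remain negligible after division by $\m D$. In particular,
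\begin{equation}\label{eq:bbound}
\|b_t(w,x)\|\le C\sqrt{t\log n}\quad\text{at admissible points.}
\end{equation}

\subsection{Large noise}

\begin{lemma}\label{le:large}
Let $\lambda\in[\sqrt\tau,1]$ and $n^{-4}\le\eta\le\lambda^\alpha$. There is a ReLU network that is within $\tO(\eta\sqrt t)$ of $b_t(w,x)$ at all admissible points with $t\ge\lambda^2$. It has depth $\m O(\log^2n)$ and $\tO(\lambda^{-d}\eta^{-d_X/\alpha_X})$ nonzero parameters, each of size at most $n^{C}$.
\end{lemma}

\begin{proof}
We may assume $\eta\le\log^{-C}n$ for a large $C$, since otherwise the zero network works by~\eqref{eq:bbound}. Put $h=\eta^{1/\alpha_X}$, which is then $o(1)$.

\emph{Step 1: expansion in $x$.} The functions $\prod_i(1-|x_i/h-l_i|)_+$, $l\in\mb Z^{D_X}$, form a partition of unity. By Assumption A, only $\m O(h^{-d_X})$ of their supports meet $\m M_X$. Let $\m C$ be the intersection of one such support with $\m M_X$. Its diameter is $\m O(h)<r_0$.

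Fix finitely many smooth functions $\chi_j\ge0$ on $\mb R^D$ that sum to one on the closed unit ball and have supports of diameter less than $r_0$. Keep those $j$ for which the support of $\chi_j$ contains a point $y_j\in M_{x_j}$ with $x_j\in\m C$. Let $G_j,v_j$ be given by Assumption B at $(x_j,y_j)$, and set $a_j=\chi_j(G_j)v_j$. For every $x\in\m C$,
\[
\int\m K\dd\mu_x=\sum_j\int_Ua_j(z,x)\,\m K(G_j(z,x))\dd z .
\]
The functions $a_j(z,\cdot)$ have bounded $C^{\alpha_X}$ norm. Let $a_j^\circ$ and $G_j^\circ$ be the Taylor polynomials in $x$ at $x_j$, of the orders allowed by the smoothness. For $x\in\m C$,
\[
|a_j^\circ-a_j|\le C\eta,\qquad\|G_j^\circ-G_j\|\le C\eta^{1+1/\alpha}\le C\eta\lambda\le C\eta\sqrt t .
\]
Where $\|G_j-w\|\le2C_A\sqrt{t\log n}$, these bounds give $a_j^\circ\m K(G_j^\circ)-a_j\m K(G_j)=\tO(\eta)E(G_j)$. Elsewhere both terms are negligible. Since $\int_UE(G_j)\dd z\le L\m D$, we obtain
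\begin{equation}\label{eq:step1}
\int\m K\dd\mu_x=\sum_j\int_Ua_j^\circ\,\m K(G_j^\circ)\dd z+\tO(\eta)\,\m D .
\end{equation}

\emph{Step 2: quadrature in $z$.} We match moments, as is done for Gaussian mixtures in~\cite{GV}. Split $U$ into $\m O(\lambda^{-d})$ Borel pieces $U'$ of diameter at most $\lambda$. For $x\in\m C$, the points $G_j^\circ(z,x)$, $z\in U'$, lie in a ball of radius $C\lambda\le C\sqrt t$. The entire function $u\mapsto(1,u)\exp(-\sum_iu_i^2/2)$ is bounded on every strip $\|{\rm Im}\,u\|\le C'$. By Cauchy's estimates, $\m K$ therefore agrees on that ball, up to a negligible error, with a polynomial $P$ of degree at most $C\log n$.

The polynomial $P$ depends on $(w,x,t)$. However, $a_j^\circ P(G_j^\circ)$ is always a polynomial of degree $\m O(\log n)$ in the Taylor coefficients of $a_j(z,\cdot)$ and $G_j(z,\cdot)$. These coefficients are $\m O(1)$ bounded Borel functions of $z$. So the functions $z\mapsto a_j^\circ P(G_j^\circ)$ and the constants lie in one space of dimension $\tO(1)$, independent of $(w,x,t)$.

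Tchakaloff's theorem~\cite{BT} states that the integrals of $N$ integrable functions against a finite positive measure are reproduced by a positive measure with at most $N+1$ atoms. Apply it to Lebesgue measure on each $U'$. Replacing the integrals in~\eqref{eq:step1} by these quadrature rules causes a negligible error.

Summing against the partition of unity in $x$ now gives
\[
\int\m K\dd\mu_x=\sum_{i=1}^{N}\phi_i(x)\,\m K(y_i(x))+\tO(\eta)\,\m D,\qquad N=\tO(h^{-d_X}\lambda^{-d}).
\]
Here each $y_i$ is a polynomial, and each $\phi_i$ is a polynomial times a member of the partition of unity. All degrees and coefficients are bounded. The factor $\tO(\eta)$ is at most $1/2$, so
\begin{equation}\label{eq:ratio}
b_t(w,x)=\frac{\sum_i\phi_i(x)\,(y_i(x)-w)\,E(y_i(x))}{\sum_i\phi_i(x)\,E(y_i(x))}+\tO(\eta\sqrt t),
\end{equation}
and the denominator is at least $\m D/2\ge n^{-C}$.

\emph{Step 3: the network.} The ratio in~\eqref{eq:ratio} is computed by $\m O(N)$ operations arranged in $\m O(1)$ layers. Each is an affine map, a ReLU, a product, $e^{-a}$ with $a\ge0$, or $1/a$ with $a\ge n^{-C}$. All values are at most $n^C$.

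By \cite[Proposition~3]{Yar}, multiplication on a fixed square is computed to accuracy $\varepsilon$ by a ReLU network of depth and size $\m O(\log(1/\varepsilon))$; the weights in that construction are bounded. After rescaling, each of our products is computed with negligible error at depth and size $\m O(\log n)$. With $s=C'\log n$ an integer, the functions $e^{-a}$ and $1/a$ agree up to negligible errors with
\[
(1-a2^{-s})^{2^s}\qquad\text{and}\qquad n^{-C}\prod_{i=0}^{s-1}\big(1+(1-an^{-C})^{2^i}\big).
\]
Each needs $\m O(\log n)$ products, by repeated squaring in $[0,1]$. Each squaring at most doubles an existing error, and every other layer is $n^{\m O(1)}$-Lipschitz on the relevant range. So errors grow by a factor $n^{\m O(1)}$ in total, and the accuracy of the products can be chosen to make the final error negligible.
\end{proof}

\subsection{Small noise}

Let $m=\lceil\alpha\rceil+1$. The next lemma rests on Laplace's method, which is also used for scores on manifolds in~\cite{FSLN}.

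\begin{lemma}\label{le:small}
For each $(w,x)$ there is an $\mb R^D$-valued polynomial $P$ of degree less than $m$ such that $b_t(w,x)-P(t)=\tO(t^{(\alpha+1)/2})$ whenever $t\le2m$ and $(w,x,t)$ is admissible.
\end{lemma}

\begin{proof}
Let $t_*=\log^{-C}n$ with $C$ large. For $t\in[t_*,2m]$, any $P$ with bounded coefficients works, by~\eqref{eq:bbound}. If no $t\le t_*$ is admissible, take $P=0$. Otherwise a nearest point $y_0\in M$ to $w$ satisfies $\|w-y_0\|=o(1)$.

Let $G,v$ be the chart at $y_0$. Let $G^\circ,v^\circ$ now denote the Taylor polynomials in $z$ at $0$, so that
\[
\|G-G^\circ\|\le C\|z\|^{\alpha+1},\qquad|v-v^\circ|\le C\|z\|^\alpha .
\]
Put $\Psi(z)=\|w-G^\circ(z)\|^2/2$. The singular values of $\nabla G(0)$ are at least $1/L$. Hence there is a constant $r_1\in(0,1)$ such that, on $\|z\|\le r_1$,
\[
v^\circ\ge\frac1{2L},\qquad\|G^\circ(z)-y_0\|\ge\frac{\|z\|}{2L},\qquad\nabla^2\Psi\succeq\frac{I}{2L^2}.
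\]
Fix a smooth cutoff $0\le\chi\le1$ supported in this ball and equal to one on $\|z\|\le r_1/2$. Define
\[
b_t^\circ=\frac{\int(G^\circ-w)\,\chi v^\circ e^{-\Psi/t}\dd z}{\int\chi v^\circ e^{-\Psi/t}\dd z}.
\]

Let $t\le t_*$ be admissible. In the integrals defining $b_t$ and $b_t^\circ$, everything outside the coordinate ball $\|z\|\le C'\sqrt{t\log n}$ is negligible. Inside it, $G-w=\tO(\sqrt t)$ and $G-G^\circ=\tO(t^{(\alpha+1)/2})$. Therefore
\[
v^\circ E(G^\circ)=\big(1+\tO(t^{\alpha/2})\big)\,vE(G)
\]
there, and the relative error is at most $1/2$ by the choice of $t_*$. It follows that $b_t-b_t^\circ=\tO(t^{(\alpha+1)/2})$.

It remains to expand $b_t^\circ$. Since $\nabla\Psi(0)=o(1)$, strong convexity gives a critical point $z_*=o(1)$ of $\Psi$. Write
\[
\Psi(z_*+u)-\Psi(z_*)=u^\top H(u)u,\qquad H(u)=\int_0^1(1-s)\nabla^2\Psi(z_*+su)\dd s .
\]
The matrix $H$ is a polynomial with bounded coefficients, and $H(u)\succeq I/(4L^2)$ when $\|z_*+u\|\le r_1$. For $|\theta|\le1$, put
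\[
\m I_\phi(\theta)=\int_{\mb R^d}(\phi\chi v^\circ)(z_*+\theta u)\,e^{-u^\top H(\theta u)u}\dd u .
\]
A change of variables gives $b_t^\circ=\m I_{G^\circ-w}(\sqrt t)/\m I_1(\sqrt t)$. Each $\theta$-derivative of either integrand is bounded by a fixed polynomial in $\|u\|$ times $e^{-\|u\|^2/(4L^2)}$. Integration over $\|u\|\le r_1/4$ shows that $\m I_1\ge c$. The substitution $u\mapsto-u$ shows that both integrals are even in $\theta$. Their ratio is thus even, with bounded derivatives up to order $2m$. Taylor's formula gives $b_t^\circ=P(t)+\m O(t^m)$, where $P$ has degree less than $m$ and bounded coefficients. Finally, $m\ge(\alpha+1)/2$.
\end{proof}

\subsection{Completion of the proof}

Let $\delta\in[n^{-2},1]$, take $\lambda$ from~\eqref{eq:N}, and put $\eta=\bs_k\delta/\lambda$. Then $n^{-4}\le\eta\le\lambda^\alpha$, and the network of Lemma~\ref{le:large} has size $\tO(N_k(\delta))$. We first approximate $b_t$ to within $\tO(\sigma_k\delta)$ at admissible points with $t\in I_k$.

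If $\delta\le\bs_k^\alpha$, then $\lambda=\bs_k$ and $\eta=\delta$, and Lemma~\ref{le:large} does this directly.

Otherwise $\sigma_k<\lambda\le1$, $\lambda^{\alpha+1}=\sigma_k\delta$ and $\eta=\lambda^\alpha$. Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials for the nodes $1,\dots,m$. Since $t<2\lambda^2$, the points $(w,x,2i\lambda^2)$ are admissible too. Interpolation reproduces the polynomial of Lemma~\ref{le:small}, so
\[
b_t(w,x)=\sum_{i=1}^m\ell_i\Big(\frac t{2\lambda^2}\Big)\,b_{2i\lambda^2}(w,x)+\tO(\lambda^{\alpha+1}).
\]
Lemma~\ref{le:large} approximates each $b_{2i\lambda^2}$ to within $\tO(\eta\lambda)=\tO(\sigma_k\delta)$. The sum requires $\m O(1)$ further products.

Since $f_k^*=\sigma_kb_t/t$, one more reciprocal and $D$ more products give a network within $\tO(\delta)$ of $f_k^*$. For $\delta\ge1/n$, apply this with $\delta/\log^Cn$ in place of $\delta$. The error becomes at most $\delta/2$, and the size is still $\tO(N_k(\delta))$.

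If this size exceeds $n$, then $1=\tO(N_k(\delta)/n)$ and $g=0$ proves the lemma. Otherwise, round the parameters to multiples of $e^{-\log^4n}$. The depth is $\m O(\log^2n)$, and widths, weights and admissible inputs are $n^{\m O(1)}$. So the output changes by at most $e^{-\log^4n+\m O(\log^3n)}\le\delta/2$. By~\eqref{eq:bbound}, truncating the output at $\log n$ does not increase the error.

We have found $g\in\m F$ with $R(g)=\tO(N_k(\delta))$ and $\|g-f_k^*\|\le\delta$ at admissible points with $t\in I_k$. The remaining points have probability at most $\mb P(\|\xi\|>4\sqrt{\log n})\le Cn^{-4}$. Also $\mb E_k\|g-f_k^*\|^4=\tO(1)$ by~\eqref{eq:reg}. The Cauchy--Schwarz inequality gives $\mb E_k(\|g-f_k^*\|-\delta)_+^2=\tO(n^{-2})$. As $N_k(\delta)\ge1$, Lemma~\ref{le:approx} follows.\qed

\section{Proof of Lemma~\ref{le:oracle}}

Fix $k$ and $\delta$, and drop them from the notation. Let $g$ attain the minimum in the lemma; it does not depend on the sample. Put
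\[
a=(\|g-f^*\|-\delta)_+,\qquad A=\mb Ea^2,\qquad\m E(f)=\mb E\|\psi(f-g)\|^2 .
\]
Writing $\psi$ for $\psi(f-g)$, we have $\langle f-g,\psi\rangle=(\|\psi\|+2\delta)\|\psi\|$. Hence
\[
\langle f+g-2f^*,\psi\rangle\ge(\|\psi\|+2\delta)\|\psi\|-2(\delta+a)\|\psi\|\ge\tfrac12\|\psi\|^2-2a^2 .
\]
By~\eqref{eq:reg}, the mean of $\m T(f,g)$ is therefore at least $\m E(f)/2-2A$.

The statistic $\m T(f,g)$ averages $n$ independent copies of $\Xi=\mb E[\langle f+g-2\zeta,\psi\rangle\,|\,X,Y]$. The conditional Cauchy--Schwarz inequality gives $\Xi^2\le CV^2\,\mb E[\|\psi\|^2\,|\,X,Y]$. Thus $|\Xi|\le CV^2$ and $\mb E\,\Xi^2\le CV^2\m E(f)$. By Bernstein's inequality, with probability at least $1-e^{-u}$,
\[
\m T(f,g)\ge\tfrac14\m E(f)-2A-CV^2u/n .
\]
Counting depths, positions and values of parameters shows that at most $e^{2R\log^4n}$ networks have $R(f)=R$. Take $u=3R(f)\log^4n$, so that $CV^2u/n\le\pen(f)$. With probability at least $1-2e^{-\log^4n}$,
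\begin{equation}\label{eq:event}
\m T(f,g)\ge\tfrac14\m E(f)-2A-\pen(f)\qquad\text{for all }f\in\m F .
\end{equation}

Let $\Gamma(f)$ be the criterion minimized in~\eqref{eq:train}. Since $\m T(g,f)=-\m T(f,g)$, inequality~\eqref{eq:event} gives $\Gamma(g)\le2A+\pen(g)$. It also gives
\[
\Gamma(\wh f\,)\ge\pen(\wh f\,)+\m T(\wh f,g)-\pen(g)\ge\tfrac14\m E(\wh f\,)-2A-\pen(g).
\]
As $\Gamma(\wh f\,)\le\Gamma(g)$, we get $\m E(\wh f\,)\le16A+8\pen(g)$. Finally,
\[
(\|\wh f-f^*\|-3\delta)_+\le\|\psi(\wh f-g)\|+a,
\]
so the mean square of the left side is at most $34A+16\pen(g)$. A union bound over the $\m O(\log^2n)$ pairs $(k,\delta)$ completes the proof.\qed

\section{Proof of Lemma~\ref{le:stab}}

Fix $x$. Let $M_j$ be the components of $M$, and let $\mu_j$ be $\mu$ conditioned on $M_j$. Under $\mb P$, let $Y_0\sim\mu$ and $Y_t=Y_0+B_t$. We write $\|\cdot\|_r$ for the norm of $L^r(\mb P)$.

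\subsection{A Poincar\'e inequality for the posterior}

\begin{lemma}\label{le:poinc}
Let $q\in(1,2]$ and $f\in C_c^\infty(\mb R^D)$. Define $g=f-\int f\dd\mu_j$ on each $M_j$. For all $t>0$,
\[
\big\|g(Y_0)-\mb E[g(Y_0)\,|\,Y_t]\big\|_q\le C(\sqrt t\wedge1)\,\|\nabla f\|_{L^q(\mu)} .
\]
\end{lemma}

\begin{proof}
We first show that, for all $s>0$,
\begin{equation}\label{eq:two}
\Theta(s):=\iint_{\|y-y'\|\le s}|g(y)-g(y')|^q\dd\mu(y)\dd\mu(y')\le Cs^{d+q}\|\nabla f\|_{L^q(\mu)}^q .
\end{equation}
Suppose $s\le r_0/2$. Cover $M$ by $\m O(1)$ balls of radius $r_0/2$ centered in $M$. Each pair in the integral lies in the chart at one of the centers, with coordinates $z,z+u\in U$ and $\|u\|\le Ls$. On a chart, $g-f$ is constant. For $F=f\circ G$, convexity of $U$ and Jensen's inequality give
\[
\int_{U\cap(U-u)}|F(z+u)-F(z)|^q\dd z\le\|u\|^q\int_U\|\nabla F\|^q\dd z\le C\|u\|^q\|\nabla f\|^q_{L^q(\mu)} .
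\]
Integrating over $u$ and using $v\le L$ proves~\eqref{eq:two} for these $s$.

Next cover $M$ by $\m O(1)$ balls of radius $r_0/8$ centered in $M$. Each has mass at least $c$, by~\eqref{eq:mass}. On each ball, $g$ is within $C\Theta(r_0/2)^{1/q}$ of its average in $L^q(\mu)$. The averages over two intersecting balls differ by at most the same amount. Any two balls centered in one component are joined by a chain of intersecting balls, and $g$ has mean zero on that component. Therefore
\[
\|g\|_{L^q(\mu)}\le C\|\nabla f\|_{L^q(\mu)} .
\]
This proves~\eqref{eq:two} for $s>r_0/2$. It also proves the lemma for $t\ge1$.

Let $t<1$, and let $Y_0'$ be a conditionally independent copy of $Y_0$ given $Y_t$. With $\varphi_t$ the $\m N(0,tI)$ density, the pair $(Y_0,Y_0')$ has density
\[
k_t(y,y')=\int\frac{\varphi_t(w-y)\varphi_t(w-y')}{p_t(w)}\dd w
\]
with respect to $\mu\otimes\mu$. Put $a=\|w-y\|/\sqrt t$ and $a'=\|w-y'\|/\sqrt t$. By~\eqref{eq:mass},
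\[
p_t(w)\ge ct^{(d-D)/2}e^{-(a+1)^2/2}\ge c't^{(d-D)/2}e^{-3a^2/4},
\]
and likewise with $a'$. Use the geometric mean of the two bounds, and the identity $t(a^2+a'^2)=2\|w-\frac{y+y'}2\|^2+\frac12\|y-y'\|^2$. This gives
\[
k_t(y,y')\le Ct^{-(d+D)/2}\int e^{-(a^2+a'^2)/8}\dd w\le Ct^{-d/2}e^{-\|y-y'\|^2/(16t)} .
\]
By Jensen's inequality and~\eqref{eq:two}, the $q$-th power of the left side of the lemma is at most
\[
\mb E|g(Y_0)-g(Y_0')|^q\le Ct^{-d/2}\sum_{i\ge1}e^{-(i-1)^2/16}\,\Theta(i\sqrt t)\le Ct^{q/2}\|\nabla f\|^q_{L^q(\mu)} .\qedhere
\]
\end{proof}

\subsection{Coupling and transport}

Put $r=p\vee2$ and $q=r/(r-1)$.

\emph{Step 1: initialization.} By Pinsker's inequality, $\m N(0,TI)$ and $p_T$ are within $T^{-1/2}$ in total variation. Outputs lie in the unit ball, so starting~\eqref{eq:back} from $p_T$ changes the output law by at most $2T^{-1/(2p)}$ in $W_p$. Let $\mu^\dagger$ be the output law for this start.

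\emph{Step 2: a stopped change of measure.} Time now runs from $T$ down to $\tau$, with filtration $\m G_t=\sigma(Y_u:t\le u\le T)$. By time reversal~\cite{HP},
\[
\bar B_{T-t}=Y_t-Y_T-\int_t^T\nabla\log p_u(Y_u)\dd u
\]
is a Brownian motion for this filtration. Let $\Delta_u=S(Y_u,x,u)-\nabla\log p_u(Y_u)$. Let $Z$ be the stochastic exponential of $\int\Delta\cdot{\rm d}\bar B$, with $Z_T=1$, stopped at the first time $\rho$ at which $|Z-1|=1/2$. Set $\rho=\tau$ if this never happens. Then $Z$ is a martingale with values in $[1/2,3/2]$. Since $I_k$ has length $\sigma_k^2$, the Burkholder--Davis--Gundy and Jensen inequalities give
\begin{equation}\label{eq:BDG}
\|Z_{t_k}-Z_{t_{k+1}}\|_s\le C\Big\|\Big(\int_{I_k}\|\Delta_u\|^2\dd u\Big)^{1/2}\Big\|_s\le C\epsilon_{k,s},\qquad s\in\{2,r\}.
\end{equation}
Let $\mb Q=Z_\tau\mb P$, and let $\nu$ be the law of $Y_0$ under $\mb Q$. Put $\bar\mu=\sum_j\nu(M_j)\mu_j$. Both $\nu$ and $\bar\mu$ have densities in $[1/2,3/2]$ with respect to $\mu$. We bound the three terms in
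\[
W_p(\mu^\dagger,\mu)\le W_r(\mu^\dagger,\nu)+W_r(\nu,\bar\mu)+W_p(\bar\mu,\mu).
\]

\emph{Step 3: the first term.} By Girsanov's theorem, $B'_{T-t}=\bar B_{T-t}-\int_{t\vee\rho}^T\Delta_u\dd u$ is a $\mb Q$-Brownian motion for the same filtration. The law of $Y_T$ under $\mb Q$ is still $p_T$. Solve~\eqref{eq:back} with this $B'$ and with $Y_T^\dagger=Y_T$. Under $\mb Q$, the pair $(\clip_1Y^\dagger_\tau,Y_0)$ couples $\mu^\dagger$ and $\nu$.

By pathwise uniqueness, $Y_t^\dagger=Y_t$ for $t\ge\rho$. The noise cancels in the difference, so
\[
\|Y_\tau^\dagger-Y_\tau\|=\Big\|\int_\tau^\rho\big(S(Y_u^\dagger,x,u)-\nabla\log p_u(Y_u)\big)\dd u\Big\|\le\int_\tau^\rho\Big(\frac{2\Lambda}{\sqrt u}+\|\Delta_u\|\Big)\dd u .
\]
We use this when $\rho\le1$, and the diameter of the unit ball when $\rho>1$. In both cases,
\[
\|\clip_1Y_\tau^\dagger-Y_0\|\le2\Lambda\sum_{k\le0}\sigma_k\mathbf 1\{\rho>t_k\}+\sum_{k<0}\int_{I_k}\|\Delta_u\|\dd u+\|B_\tau\| .
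\]
We have $\mathbf 1\{\rho>t_k\}\le2|Z_{t_k}-1|$, whose $L^r(\mb P)$ norm is at most $C\sum_{l\ge k}\epsilon_{l,r}$ by~\eqref{eq:BDG}. Moreover, $\sum_{k\le l\wedge0}\sigma_k\le C\bs_l$, and the integral over $I_k$ has norm at most $\sigma_k\epsilon_{k,r}$. Since $\mb Q\le\frac32\mb P$,
\[
W_r(\mu^\dagger,\nu)\le C\Lambda\sum_k\bs_k\epsilon_{k,r}+C\sqrt\tau .
\]

\emph{Step 4: the second term.} The increment $Z_{t_k}-Z_{t_{k+1}}$ is orthogonal to every bounded function of $Y_{t_{k+1}}$. So, for bounded Borel functions $g$ and $\phi_k$,
\begin{equation}\label{eq:orth}
\int g\dd(\nu-\mu)=\sum_k\mb E\Big[(Z_{t_k}-Z_{t_{k+1}})\big(g(Y_0)-\phi_k(Y_{t_{k+1}})\big)\Big].
\end{equation}
Take $f,g$ as in Lemma~\ref{le:poinc}, and let $\phi_k(Y_{t_{k+1}})=\mb E[g(Y_0)\,|\,Y_{t_{k+1}}]$. The left side of~\eqref{eq:orth} equals $\int f\dd(\nu-\bar\mu)$. H\"older's inequality, \eqref{eq:BDG} and Lemma~\ref{le:poinc} give
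\[
\Big|\int f\dd(\nu-\bar\mu)\Big|\le a\,\|\nabla f\|_{L^q(\mu)},\qquad a=C\sum_k\bs_k\epsilon_{k,r}.
\]
By the Hahn--Banach theorem, there is a vector field $F$ with $\|F\|_{L^r(\mu)}\le a$ and $\int f\dd(\nu-\bar\mu)=\int\langle\nabla f,F\rangle\dd\mu$ for all $f\in C_c^\infty(\mb R^D)$.

For $\theta\in[0,1]$, write $\nu_\theta=(1-\theta)\bar\mu+\theta\nu=\varrho_\theta\mu$, where $\varrho_\theta\ge1/2$. This curve solves the continuity equation with velocity $F/\varrho_\theta$, whose norm in $L^r(\nu_\theta)$ is at most $2a$. For a narrowly continuous solution of the continuity equation, the $W_r$ distance between the endpoints is at most the time integral of this norm \cite[Theorem~8.3.1]{AGS}. Hence $W_r(\nu,\bar\mu)\le2a$.

\emph{Step 5: the third term.} If $M$ is connected, then $\bar\mu=\mu$. Otherwise apply~\eqref{eq:orth} with $g=\mathbf 1_{M_j}$ and $\phi_k(w)=\mathbf 1\{\dist(w,M_j)<r_0/2\}$. The difference $g(Y_0)-\phi_k(Y_{t_{k+1}})$ vanishes unless $\|B_{t_{k+1}}\|\ge r_0/2$. Its $L^2$ norm is therefore at most $Ce^{-c/t_k}$. By~\eqref{eq:BDG} with $s=2$,
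\[
W_p^p(\bar\mu,\mu)\le2^p\sum_j|\nu(M_j)-\mu(M_j)|\le C\sum_ke^{-c/t_k}\epsilon_{k,2}.
\]
Steps 1 and 3--5 prove the lemma.\qed

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:ord}}\label{app:upper}

We work on the event of Lemma~\ref{le:oracle}, which does not depend on $p$. Put $r=p\vee2$.

\emph{Reduction to two score bounds.} It suffices to show that, for every $k$,
\begin{equation}\label{eq:goal}
\bs_k^{\,r}\,\mb E_k\|\sigma_kS-f_k^*\|^r=\tO\big(n^{-r/(r\vee\kappa)}\big),\qquad
\mb E_k\|\sigma_kS-f_k^*\|^2=\tO\big(\bs_k^{-C}n^{-2/\kappa_X}\big).
\end{equation}
Indeed, both estimators satisfy the hypotheses of Lemma~\ref{le:stab} with $\Lambda=13V$. Take $L^p(\mu_X^*)$ norms in that lemma. There are $\m O(\log n)$ intervals, and $r\vee\kappa=p\vee\kappa$ because $\kappa\ge2$. So the first three terms contribute $\tO(n^{-1/(p\vee\kappa)})$, which gives~\eqref{eq:con}. Since $e^{-c/t_k}\bs_k^{-C}$ is bounded, the last term contributes $\tO(n^{-1/(p\kappa_X)})$. This gives~\eqref{eq:gen}.

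\emph{Two bounds on the network size.} For $\delta\in(0,1]$,
\begin{equation}\label{eq:Nbounds}
N_k(\delta)/\delta^2\le(\bs_k\delta)^{-\kappa},\qquad N_k(\delta)/\delta^2\le\bs_k^{-d-\kappa_X}\delta^{-\kappa_X}.
\end{equation}
The second follows from $\bs_k\le\lambda\le1$. For the first, put $\gamma=\bs_k\delta$. Since $1/\delta\le\lambda/\gamma$, we have $N_k(\delta)/\delta^2\le\lambda^{-d}(\lambda/\gamma)^{\kappa_X}$. The right side is monotone in $\lambda\in[\gamma^{1/(\alpha+1)},1]$. Its values at the two endpoints are $\gamma^{-\kappa_Y}$ and $\gamma^{-\kappa_X}$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $k$. Write $f_j=\wh f_{k,\delta_j}$ for $j\ge1$, and $f_0=0$. Define
\[
\bar f_j=f_k^*+\clip_{3\delta_j}(f_j-f_k^*),\qquad e_j=\|f_j-\bar f_j\|=(\|f_j-f_k^*\|-3\delta_j)_+ .
\]
Then $\|\bar f_j-\bar f_{j-1}\|\le9\delta_j$. Since clipping is $1$-Lipschitz,
\[
\big\|\clip_{9\delta_j}(f_j-f_{j-1})-(\bar f_j-\bar f_{j-1})\big\|\le(18\delta_j)\wedge(e_j+e_{j-1}).
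\]
Sum over $j$, and use $\|\bar f_0\|=e_0$ and $\|\bar f_J-f_k^*\|\le6/n$. This gives
\[
\|\wt f_k-f_k^*\|\le\frac6n+e_0+\sum_{j=1}^J(18\delta_j)\wedge(e_j+e_{j-1}).
\]

By~\eqref{eq:reg} and Jensen's inequality, $\mb E_ke_0^s\le\mb E(\|\xi\|-3V)_+^s\le C/n$ for $s\in\{2,r\}$. The network of Lemma~\ref{le:approx} at accuracy $\delta_j\wedge1$ can be used in Lemma~\ref{le:oracle} at every larger threshold. Therefore
\[
\mb E_k(e_j+e_{j-1})^2=\tO\big(N_k(\delta_j\wedge1)/n\big).
\]
Now use $(a\wedge e)^s\le a^s\wedge(a^{s-2}e^2)$, together with $\delta_j\le V(\delta_j\wedge1)$ and $J=\m O(\log n)$. For $s\in\{2,r\}$ we obtain
\begin{equation}\label{eq:moment}
\mb E_k\|\wt f_k-f_k^*\|^s=\tO\bigg(\frac1n+\sup_{0<\delta\le1}\delta^s\Big(1\wedge\frac{N_k(\delta)}{n\delta^2}\Big)\bigg).
\end{equation}

Recall that $1\wedge a\le a^\theta$ for $\theta\in[0,1]$. Take $s=r$ and $\theta=r/(r\vee\kappa)$. By the first bound in~\eqref{eq:Nbounds},
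\[
\bs_k^{\,r}\delta^r\Big(1\wedge\frac{N_k(\delta)}{n\delta^2}\Big)\le(\bs_k\delta)^{r-\kappa\theta}n^{-\theta}\le n^{-\theta}.
\]
This proves the first part of~\eqref{eq:goal}. The second part follows from~\eqref{eq:moment} with $s=2$, $\theta=2/\kappa_X$ and the second bound in~\eqref{eq:Nbounds}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ord}]
Here $r=2$. Lemma~\ref{le:oracle} at threshold zero and Lemma~\ref{le:approx} give
\[
\mb E_k\|\wh f_{k,0}-f_k^*\|^2=\tO\big(\delta^2+N_k(\delta)/n\big)\qquad\text{for every }\delta\in[1/n,1].
\]
By~\eqref{eq:Nbounds}, the choice $\delta=n^{-1/\kappa_X}$ gives the second part of~\eqref{eq:goal}. If $\bs_k\ge n^{-1/\kappa}$, the choice $\delta=n^{-1/\kappa}/\bs_k$ gives the first part. If $\bs_k<n^{-1/\kappa}$, the first part holds because the mean squared error is $\tO(1)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rk:TLY}]
Let $m_s$ be the mean factor of the Ornstein--Uhlenbeck process of~\cite{TLY} at time $s$. Divide that process by $m_s$ and set $t=m_s^{-2}-1$. Their backward equation with score $\wh S$ becomes~\eqref{eq:back} with $S(w,x,t)=m_s\wh S(m_sw,x,s)$. Their bound on the network outputs gives $\Lambda=\tO(1)$. Time-integrated squared score errors change by a bounded factor, and each $I_k$ meets $\m O(1)$ of their time intervals.

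Put $\varepsilon_1=n^{-1/(\alpha\kappa_X+d)}$. In these variables, Lemmas~1 and~2 of~\cite{TLY} state that, with probability at least $1-n^{-1}$,
\[
\mb E_k\|\sigma_kS-f_k^*\|^2=
\begin{cases}
\tO\big(\varepsilon_1^{2\alpha+2}/\sigma_k^2\big),&\sigma_k\le\varepsilon_1,\\[2pt]
\tO\big((n\bs_k^{\,d})^{-2/\kappa_X}\big),&\sigma_k>\varepsilon_1 .
\end{cases}
\]
After multiplication by $\bs_k^2$, the first bound is $n^{-2/\kappa_Y}$, and the second is monotone in $\bs_k$ with endpoint values $n^{-2/\kappa_Y}$ and $n^{-2/\kappa_X}$. Also $n\le\bs_k^{-C}$ when $\sigma_k\le\varepsilon_1$. So~\eqref{eq:goal} holds with $r=2$.

The proof of Lemma~\ref{le:stab} is unchanged if the first and last intervals are shortened. It needs only that the initial law is within $\m O(T^{-1/2})$ of $p_T$ in total variation, and that the output map has bounded range and increases distances to points of $M$ by at most $\m O(\tau)$. Their initialization and truncation have these properties. Their stopping time gives $\sqrt\tau=\tO(n^{-1/\kappa_Y})$, and a large enough horizon gives $T\ge n^2$. The reduction above now applies.
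\end{proof}

\section{Proof of Theorem~\ref{th:lower}}

Let $\pi_+$ and $\pi_-$ be the uniform laws on the $d$-dimensional spheres of radius $1/4$ centered at $\pm e_1/2$ in $\mb R^{d+1}\times\{0\}$.

\emph{A hypercube of alternatives.} Let $X$ be uniform on $[0,1]^{d_X}\times\{0\}$. For a scale $\sigma\in(0,1]$ chosen below, put
\[
\eta=(n\sigma^d)^{-1/\kappa_X},\qquad h=\eta^{1/\alpha_X},\qquad\text{so that}\quad n\eta^2h^{d_X}\sigma^d=1 .
\]
Take $\lfloor1/h\rfloor^{d_X}$ disjoint open cubes of side $h$ in $[0,1]^{d_X}$. On the $i$-th cube place a rescaled smooth bump $0\le\varphi_i\le1$, equal to one on the concentric cube $\m C_i$ of side $h/2$. We use three choices of a scale $\sigma$, a base law $\pi$ and functions $g_l$ on $\mb R^D$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $\sigma=n^{-1/(\alpha\kappa_X+d)}$ and $\pi=\pi_+$. The number of functions $g_l$ is of order $\sigma^{-d}$. Each is the difference of two congruent smooth radial bumps of height one and radius $\sigma/10$, centered on the sphere. All the bumps have disjoint supports.
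\item The same as (a), with $\sigma=1$.
\item $\sigma=1$, $\pi=(\pi_++\pi_-)/2$, and the single function $g_1(y)={\rm sign}(y_1)$.
\end{enumerate}
In each case $\int g_l\dd\pi=0$, the integral $\int g_l^2\dd\pi$ is of order $\sigma^d$, and $\eta\le\sigma^\alpha$. For signs $\omega=(\omega_{il})$ and a small constant $c_0$, define
\[
\mu_x^\omega=\Big(1+c_0\eta\sum_{i,l}\omega_{il}\,\varphi_i(x)\,g_l\Big)\pi .
\]
Since $\eta\le\sigma^\alpha$ and $\eta=h^{\alpha_X}$, these laws satisfy Assumption B with smooth charts that do not depend on $x$. They belong to $\m P$, and to $\m P_{\rm con}$ in cases (a) and (b).

Changing one sign changes the law of the sample by at most $Cc_0^2n\eta^2h^{d_X}\sigma^d=Cc_0^2$ in Kullback--Leibler divergence. For $x\in\m C_i$, we have $\int g_l\dd\mu_x^\omega=c_0\eta\,\omega_{il}\int g_l^2\dd\pi$. For an estimator $\mu$, put
\[
\Gamma(x)=\sum_l\Big|\int g_l\dd(\mu_{Y|x}-\mu_x^\omega)\Big| .
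\]
Estimate $\omega_{il}$ by the sign of $\int_{\m C_i}\int g_l\dd\mu_{Y|x}\dd x$. Each wrong sign contributes at least $c\eta h^{d_X}\sigma^d$ to $\int\Gamma\dd\mu_X^*$. Assouad's lemma \cite[Theorem~2.12]{Tsy} states that, when neighboring laws have bounded divergence, some $\omega$ makes the expected fraction of wrong signs at least a positive constant. The number of signs is of order $h^{-d_X}\sigma^{-d}$. Hence
\[
\max_\omega\ \mb E_\omega\int\Gamma\dd\mu_X^*\ge c\eta .
\]

In cases (a) and (b), every sum $\sum_l\pm g_l$ is $C/\sigma$-Lipschitz. Thus $W_p\ge W_1\ge c\sigma\Gamma(x)$, and Jensen's inequality gives the lower bound $c\sigma\eta$. This equals $cn^{-1/\kappa_Y}$ in case (a), and $cn^{-1/\kappa_X}$ in case (b).

In case (c), each point $y'$ of the two spheres has $|y_1'|\ge1/4$. So $|g_1(y)-g_1(y')|\le2\cdot4^p\|y-y'\|^p$ for every $y\in\mb R^D$. Integrating against any coupling gives $W_p^p\ge c\,\Gamma(x)$, and hence the lower bound $cn^{-1/(p\kappa_X)}$. Cases (a) and (c) prove the statement for $\m P$.

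\emph{A rare covariate value.} This step follows~\cite{PMK}. Let $X=e_1$ with probability $1/n$, and $X=0$ otherwise. Let the conditional law be $\pi_+$ at $0$, and either $\pi_+$ or $\pi_-$ at $e_1$. Both models belong to $\m P_{\rm con}$. With probability $(1-1/n)^n\ge1/4$, the value $e_1$ is not observed, and on this event the sample has the same law under both models. Since $W_p(\pi_+,\pi_-)\ge1/2$, every estimator has $\mb E\,\m R_p^p\ge c/n$ under one of them. Together with cases (a) and (b), this proves the statement for $\m P_{\rm con}$.\qed

\end{document}
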